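# Large Deviations of the Extended Multi-dimensional Adaptive Robbins-Monro Procedure

Claude

*Autonomous unpublished manuscript*

The extended adaptive Robbins-Monro procedure of Maeda and Kawamura puts no upper bound on its estimate of the Hessian. We determine the probability of a large error for this procedure. The noise is isotropic Gaussian, the perturbation is $ct^{-\varepsilon}$, and the function is strongly convex with a bounded Hessian that varies slowly at infinity. Old Hessian observations are forgotten with polynomial coefficients; for quadratic functions, plain averaging is also covered. The logarithm of the probability of a fixed error is then of order $-t^{\gamma}$, where $\gamma=(2-4\varepsilon)/(3-2\varepsilon)<2/3$. With forgetting, and a Hessian that tends to a multiple of the identity at infinity, we obtain the exact constant. For a quadratic function of one variable, forgetting gives a strictly better constant than plain averaging.

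## 1. Introduction

This paper studies the probability that the adaptive Robbins-Monro procedure (ARM procedure) is still far from its target after many steps. The ARM procedure multiplies each step of the Robbins-Monro procedure¹⁾ by the inverse of an estimated Hessian. It goes back to Venter²⁾ and, in several dimensions, to Nevel'son and Khas'minskii³⁾; see also Wei⁴⁾. In the extension of Maeda and Kawamura⁵⁾, the estimate may forget old observations, and it is not truncated from above. Their first lemma shows that it is nevertheless bounded with probability 1.

An estimate that is too large stalls the parameter, and that lemma does not say how long a stall can last. We ask how much the rare long stalls contribute to the error probability, and whether forgetting reduces their contribution.

For deterministic gains, large deviations were studied by Woodroofe⁶⁾, and Frikha and Menozzi⁷⁾ proved Gaussian concentration. With a large enough gain constant, the probability of a fixed error is exponentially small in the number $t$ of steps. For estimated gains, Godichon-Baggioni and Tarrago⁸⁾ give non-asymptotic moment bounds. The effect of forgetting on the transient period is discussed by Devraj and Meyn⁹⁾ and by Na, Dereziński and Mahoney¹⁰⁾. The closest tail results are those of Chen, Maguluri and Zubeldia¹¹⁾, extended in Reference 12). They obtain Weibull-type bounds when the noise is multiplicative, whereas additive sub-Gaussian noise gives sub-Gaussian tails. We know of no earlier determination of the error exponent of the ARM procedure.

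Our noise is additive and Gaussian, and the heavy tail is produced by the adaptation itself. Put $\nu=1-2\varepsilon$. Keeping the estimate too large until time $T$ has probability $\exp(-O(T^{\nu}))$. At a cost of the same order, the first few observations throw the parameter to a distance $T^{\nu/2}$. The error at time $t$ is then of order $T^{1+\nu/2}/t$, which suggests the exponent $\gamma=2\nu/(2+\nu)$. We prove that no cheaper mechanism exists.

Under the conditions of Section 3, the error probability has the efficient Gaussian exponent only for errors of smaller order than $t^{-(1+2\varepsilon)/4}$, or at that order at most. Larger errors are governed by the stalls. The formula joining the two ranges, proved when there is forgetting and the Hessian is isotropic at infinity, has the form found by Nagaev¹³⁾ for sums of variables with Weibull tails.

## 2. The Procedure and Its Noise

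Let $J$ be a function on $\mathbb R^n$ with gradient $f$, Hessian $H$ and minimizer $x_*$. We normalize $x_*=0$ and $J(0)=0$. At step $t$ we observe

$$z_t^{\pm i}=f(x_t\pm c_te^i)+\psi_t^{\pm i}\qquad(i=1,\dots,n),$$

where $e^i$ is the $i$-th coordinate vector. Let $Z_t^\pm$ have columns $z_t^{\pm i}$. With deterministic $x_1,H_1$ and $K_{\min}=kI$, the procedure of Reference 5) is

$$x_{t+1}=x_t-\frac1tK_t^{-1}\frac1{2n}\sum_{i=1}^n(z_t^{+i}+z_t^{-i}),\tag{1}$$

$$H_{t+1}=b_tH_t+a_t\frac{Z_t^+-Z_t^-}{2c_t},\qquad K_t=\begin{cases}H_t&\text{if }H_t>kI,\\ kI&\text{otherwise.}\end{cases}\tag{2}$$

The matrix $H_t$ need not be symmetric. Matrix inequalities refer to quadratic forms. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm.

Put $\xi_t=(2n)^{-1}\sum_i(\psi_t^{+i}+\psi_t^{-i})$, and let $\Psi_t$ have columns $(\psi_t^{+i}-\psi_t^{-i})/2$. Then

$$x_{t+1}=x_t-t^{-1}K_t^{-1}\{f(x_t)+d_t+\xi_t\},\qquad H_t=\bar H_t+N_t,\tag{3}$$

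$$\bar H_{t+1}=b_t\bar H_t+a_tF_t,\qquad N_{t+1}=b_tN_t+a_t\Psi_t/c_t,\tag{4}$$

with $\bar H_1=H_1$ and $N_1=0$. Here $d_t$ is the bias of the averaged observation, and $F_t$ is the noise-free difference quotient.

For every vector $e$, the algorithm (2) gives

$$e^\top K_t^{-1}e\ge k\max\{|K_t^{-1}e|^2,\ |(K_t^{-1})^\top e|^2\}.\tag{5}$$

In particular, $K_t^{-1}$ is bounded. We shall follow the quantities

$$Y_s=(s-1)f(x_s),\qquad R_S=\sum_{s\ge S}\|N_s\|/s.$$

## 3. The Large Deviation Theorem

The conditions are listed first. The condition (A3) is needed only for the exact constant.

**Condition**

(A1) $J$ is twice continuously differentiable, and $h_{\min}I\le H(x)\le h_{\max}I$ with $0<k<h_{\min}$.

(A2) $\|H(x)-H(x')\|\le L|x-x'|/(1+|x|)$ for all $x,x'$.

(A3) $H(x)\to hI$ as $|x|\to\infty$.

(B1) The $\psi_t^{\pm i}$ are independent $N(0,\sigma^2I)$ vectors, with $\sigma>0$.

(C1) $c_t=ct^{-\varepsilon}$, $a_t=(t+1)^{-\lambda}$ and $b_t=1-a_t$, where $c>0$ and $0<2\varepsilon<\lambda\le1$.

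(C2) Either $\lambda<1$ or $J$ is quadratic.

The case $\lambda=1$ is plain averaging, and $\lambda<1$ is forgetting. The condition (C1) includes all exponents that Reference 5) permits for these sequences. A non-quadratic example satisfying (A1)–(A3) is a translate of $\frac h2|x|^2+\sum_j(1+|x-y_j|^2)^{1/2}$, with finitely many points $y_j$.

Below, $M$ denotes a positive constant which may change from line to line. By (A1), $d_t$, $F_t$ and $\bar H_t$ are bounded. By (A2), $|d_t|\le Mc_t^2$ and $\|F_t-H(x_t)\|\le Mc_t$.

By (B1), the coordinates of the $\xi_t$ and the entries of the $\Psi_t$ are all independent, with variances $\sigma^2/(2n)$ and $\sigma^2/2$ respectively. Let $\mathcal F_s$ be generated by all the $\Psi_j$ and by $\xi_1,\dots,\xi_{s-1}$.

We use the Gaussian concentration inequality¹⁴⁾: an $l$-Lipschitz function of a standard normal vector exceeds its mean by $a$ with probability at most $\exp(-a^2/2l^2)$.

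Define

$$\nu=1-2\varepsilon,\qquad \frac1\gamma=\frac12+\frac1\nu.$$

Under (A3), put $\chi=k/h<1$ and, for $u\ge0$ and $w>0$,

$$\phi(u)=\begin{cases}u^2&\text{if }n=1\text{ or }u\le1,\\1+2\chi(u-1)&\text{otherwise,}\end{cases}\qquad g(w)=\min_{u\ge0}\Big\{\frac1{1+u}+w\phi(u)\Big\}.\tag{6}$$

The function $g$ is concave. It satisfies $0<g(w)\le\min\{1,2w^{1/3}\}$, and $1-g(w)\le1/(4w)$ for $w\ge1$. Hence there is $\Gamma\in(0,\infty)$ such that

$$\int_0^w\frac{g(w')}{w'}dw'-\log w\ \downarrow\ 1+\log\Gamma\qquad(w\to\infty).\tag{7}$$

The Appendix shows that $\Gamma=2e^2$ for $n=1$ and $\Gamma<2e^2$ for $n\ge2$.

Next, let $v_2$ be the squared operator norm of $hK_1^{-1}$, and put

$$v_{s+1}=\max\Big\{v_s,\ \Big(1-\frac1{\chi s}\Big)^2v_s+\frac1{(\chi s)^2}\Big\}\qquad(s\ge2).\tag{8}$$

The sequence increases only when $2\chi s<1+1/v_s$, so it reaches a final value $v$ after finitely many steps. Our constant is

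$$C=\frac1{\gamma\sigma^2}\Big(\frac{2n}v\Big)^{\gamma/2}(\Gamma c^2h^2)^{\gamma/\nu}.\tag{9}$$

Throughout, $T\to\infty$ is a time scale, $W=T^\nu$, and $S=\lceil\Lambda T\rceil$ for a fixed $\Lambda>0$. Note that $W^{1/\gamma}=T\sqrt W$.

**Lemma 1**

Assume (B1) and (C1).

(a) $N_s\to0$ with probability 1.

(b) For each $\zeta>0$ and large $S$, $\mathrm P(R_S>\zeta)\le\exp(-\zeta^2S^\nu/M)$.

(c) Let $\lambda<1$ and $0<\delta<\Lambda$, and put $\mathcal E_2=(\sigma^2W)^{-1}\sum_{\delta T\le s<S}c_s^2\|N_s\|^2$. For each $a>0$, $\mathrm P(\mathcal E_2\ge a)\le e^{-(a-o(1))W}$.

**Proof**

Put $p_s=c_s^2/a_s$ and $\pi_s=c_s^2-p_s+p_{s-1}$. Since $(s+1)^\lambda-s^\lambda\le\lambda s^{\lambda-1}$ and $c_{s-1}^2-c_s^2\ge2\varepsilon c_s^2/s$,

$$\pi_s\ge c_s^2\{1-(\lambda-2\varepsilon)s^{\lambda-1}\}\ge2\varepsilon c_s^2.$$

By convexity, Eq. (4) gives $p_s\|N_{s+1}\|^2\le(p_s-c_s^2)\|N_s\|^2+\|\Psi_s\|^2$. Summation yields

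$$\sum_{s\ge2}\pi_s\|N_s\|^2\le\sum_{s\ge1}\|\Psi_s\|^2.\tag{10}$$

Moreover, $b_sp_s\le p_{s-1}$. By induction, each entry of $N_{s+1}$ has variance at most $\sigma^2/(2p_s)\le Ms^{2\varepsilon-\lambda}$. The Borel-Cantelli lemma gives (a), and we also have $\mathrm ER_S\to0$.

By Eq. (10) and the Cauchy-Schwarz inequality, the partial sums of $R_S$ are $MS^{-\nu/2}$-Lipschitz functions of the noise. This gives (b).

For (c), $\pi_s\ge(1-o(1))c_s^2$ on the range of summation. Thus $(2W\mathcal E_2)^{1/2}$ is a $(1+o(1))$-Lipschitz function of the standardized noise. Its mean square is $O(T^{1-\lambda})=o(W)$, and (c) follows. (Q.E.D.)

The next lemma uses a standard exponential supermartingale. It holds however large the matrices $K_s$ may be.

**Lemma 2**

Assume (A1), (A2), (B1) and (C1). Put $q_j=f(x_j)^\top K_j^{-1}f(x_j)$. For $\theta>0$ and $0<\eta<1$ there is $m$ such that, whenever $m\le s\le s'$,

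$$\mathrm E\exp\theta\Big\{J(x_{s'})-J(x_s)+(1-\eta)\sum_{j=s}^{s'-1}\frac{q_j}j\Big\}\le2.\tag{11}$$

Moreover, $\mathrm P(|x_s|\ge a)\le Me^{-a^2/M}$ for all $s$ and $a>0$.

**Proof**

Put $w_j=(K_j^{-1})^\top f(x_j)$. By Eq. (5), $|w_j|^2\le q_j/k$, and Taylor's formula gives

$$J(x_{j+1})-J(x_j)\le-\frac{q_j+w_j^\top(d_j+\xi_j)}j+M\frac{q_j+1+|\xi_j|^2}{j^2}.$$

We have $|w_j^\top d_j|\le\eta q_j/2+Mc_j^4/\eta$. For large $j$, the Cauchy-Schwarz inequality gives

$$\mathrm E\big[\exp\theta(-w_j^\top\xi_j/j+M|\xi_j|^2/j^2)\mid\mathcal F_j\big]\le\exp\{M'(q_j+1)/j^2\},$$

where $M'$ depends on $\theta$. For large $j$ the terms of order $q_j/j^2$ are absorbed by $\eta q_j/(2j)$. The remaining terms, of order $c_j^4/j+j^{-2}$, are summable. This proves Eq. (11).

For the last assertion, fix $\theta=1$ and $\eta=1/2$. For $s\le m$ we have $|x_s|\le M(1+\sum_{j<m}|\xi_j|)$. For $s>m$, Eq. (11) gives $\mathrm P(J(x_s)>J(x_m)+a)\le2e^{-a}$. (Q.E.D.)

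Now let $r_t>0$ be a bounded sequence with

$$r_t/\max\{t^{-1/2},c_t^2\}\to\infty.\tag{12}$$

Put $y=(t-1)r_t$ and $W=\min\{y^2/t,\ y^\gamma\}$, which determines $T$. Then $W\to\infty$, $T=o(t)$ and $W+t^\nu+\log t=o(y)$.

The following lemma shows that, after time $S$, the vector $Y_s$ essentially just accumulates the noise.

**Lemma 3**

Assume (A1), (A2), (B1), (C1) and (C2), and put $G=\sum_{s=S}^{t-1}\xi_s$. For $\eta,\theta>0$ there is $\zeta>0$ such that, for each fixed $\Lambda$ and all large $t$,

$$\mathrm P\big(R_S\le\zeta,\ |Y_t-Y_S+G|>\eta(|Y_S|+y)\big)\le e^{-\theta W}.\tag{13}$$

**Proof**

The constants $M$ in this proof do not depend on $\zeta$ or $\Lambda$. Put $B_s=\|\bar H_s-H(x_s)\|$. Since $|x_{s+1}-x_s|\le M(1+|x_s|+|\xi_s|)/s$, the condition (A2) gives

$$a_sB_s\le B_s-B_{s+1}+Ma_sc_s+M(1+|\xi_s|)/s.$$

If $\lambda<1$, multiply by the decreasing sequence $1/(sa_s)$ and sum. We obtain

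$$\sum_{s\ge S}B_s/s\le o(1)+M\sum_{s\ge S}s^{\lambda-2}|\xi_s|.$$

The last sum has mean $o(1)$ and Lipschitz constant $O(S^{-1/2})$. Hence $\sum_{s\ge S}B_s/s\le\zeta$ except with probability $\exp(-\zeta^2S/M)$, and $S/W\to\infty$. If $\lambda=1$ and $J$ is quadratic, then $B_s=B_1/s$, and the bound holds surely for large $t$.

Put $\Delta_s=I-H(x_s)K_s^{-1}$, which is $\mathcal F_s$-measurable. Since $k<h_{\min}$, we have $K_s=H_s$ whenever $B_s+\|N_s\|$ is small. Therefore $\|\Delta_s\|\le M\min\{1,B_s+\|N_s\|\}$. On the event just described, $R_S\le\zeta$ implies

$$\sum_{s\ge S}\|\Delta_s\|/s\le M\zeta,\qquad\sum_{s=S}^{t-1}\|\Delta_s\|^2\le M\zeta t.$$

Taylor's formula and (A2) give

$$Y_{s+1}=Y_s-\xi_s+\frac{\Delta_sY_s}{s-1}+\Delta_s\xi_s+\epsilon_s,\qquad|\epsilon_s|\le M\Big(c_s^2+\frac{|Y_s|}{s^2}+\frac{1+|\xi_s|^2}s\Big).\tag{14}$$

Apply the exponential maximal inequality to martingales with conditionally Gaussian increments, and use $y^2/t\ge W$. Outside a further event of probability $M\exp\{-W/(M\sqrt\zeta)\}$, we get

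$$\max_{S\le s<t}\Big|\sum_{j=S}^s\Delta_j\xi_j\Big|\le\zeta^{1/4}y,\qquad\max_{S\le s<t}\Big|\sum_{j=S}^s\xi_j\Big|\le\zeta^{-1/4}y.$$

Also $\mathrm E\exp\sum_{s=S}^t|\xi_s|^2/s\le t^M$. Hence $\sum_{s=S}^t\{c_s^2+(1+|\xi_s|^2)/s\}\le\zeta y$, except with probability $t^Me^{-\zeta y/2}$.

Let $Y^*=\max_{S\le s\le t}|Y_s|$. Summing Eq. (14) gives, for $S\le s\le t$,

$$\Big|Y_s-Y_S+\sum_{j=S}^{s-1}\xi_j\Big|\le M\zeta Y^*+M\zeta^{1/4}y.$$

For small $\zeta$ this implies $Y^*\le2|Y_S|+M\zeta^{-1/4}y$. The right-hand side is therefore at most $M\zeta^{1/4}(|Y_S|+y)$. A sufficiently small $\zeta$ gives Eq. (13). (Q.E.D.)

For $A>0$, define

$$\Phi_t(A)=\min_{0\le u\le tr_t}\Big\{Au^\gamma+\frac{n(tr_t-u)^2}{\sigma^2t}\Big\}.$$

**Main theorem**

Assume (A1), (A2), (B1), (C1) and (C2). Let $r_t$ be a bounded positive sequence satisfying Eq. (12), and put $P_t=\mathrm P(|f(x_t)|>r_t)$.

(i) The ratio of $-\log P_t$ to $\min\{tr_t^2,(tr_t)^\gamma\}$ stays between two positive constants for large $t$. The same holds with $|x_t-x_*|$ in place of $|f(x_t)|$.

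(ii) If $r_t=o(t^{-(1+2\varepsilon)/4})$, then $-\log P_t\sim ntr_t^2/\sigma^2$.

(iii) If (A3) holds and $\lambda<1$, then $-\log P_t\sim\Phi_t(C)$. In particular, for fixed $r>0$,

$$\log\mathrm P(|f(x_t)|>r)\sim-C(rt)^\gamma.$$

(iv) If $n=1$, $J$ is quadratic and $\lambda=1$, then $-\log P_t\le(1+o(1))\Phi_t(\kappa^{\gamma/\nu}C)$, where

$$\kappa=1-\nu+\frac{\log3}4\nu^2<1.$$

**Proof**

It suffices to consider subsequences on which $W^{1/\gamma}/y\to\alpha$ and $\sqrt{tW}/y\to\alpha'$. Then $\max\{\alpha,\alpha'\}=1$, and

$$\Phi_t(A)/W\to\min\{Az^\gamma+nz'^2/\sigma^2:\ z,z'\ge0,\ \alpha z+\alpha'z'\ge1\}.$$

The hypothesis of (ii) means that $\alpha=0$. For fixed $r$ we have $\alpha'=0$.

Put $Z=|Y_S|/W^{1/\gamma}$ and $Z'=|G|/\sqrt{tW}$. The vector $G$ is independent of $(Y_S,R_S)$, and

$$W^{-1}\log\mathrm P(Z'\ge z')\to-nz'^2/\sigma^2.$$

The same limit holds for the one-sided tail of the projection of $G/\sqrt{tW}$ on any unit vector.

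We first bound $P_t$ from above. Given a small $\eta$ and a large $\theta$, take $\zeta$ from Lemma 3. By Lemma 1(b), choose $\Lambda$ so that $\mathrm P(R_S>\zeta)\le e^{-\theta W}$ for large $t$. Outside an event of probability $2e^{-\theta W}$, the inequality $|Y_t|>y$ implies

$$(\alpha+o(1))Z+(\alpha'+o(1))Z'\ge(1-\eta)/(1+\eta).\tag{15}$$

We have

$$\limsup W^{-1}\log\mathrm P(Z\ge z)\le-\mathcal I(z).$$

In general, Lemma 2 gives this with $\mathcal I(z)=z^2/(M\Lambda^2)$. In case (iii), Lemma 5 of the Appendix gives it with $\mathcal I(z)=Cz^\gamma$.

Cover the region (15) by finitely many quadrants and use independence. Its probability decays at a rate at least

$$\min\{\mathcal I(z)+nz'^2/\sigma^2:\ z,z'\ge0,\ \alpha z+\alpha'z'\ge(1-\eta)/(1+\eta)\}.$$

This is positive, which gives the upper bound in (i). In cases (ii) and (iii) it does not depend on $\Lambda$. Letting $\eta\to0$ and $\theta\to\infty$ gives the upper bounds in those cases.

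For the lower bound, take $z,z'\ge0$ with $\alpha z+\alpha'z'>1$. Suppose that, for some $\Lambda$ and every $\zeta>0$,

$$\liminf W^{-1}\log\mathrm P(Z\ge z,\ R_S\le\zeta)\ge-A.\tag{16}$$

For $z=0$ this holds with $A=0$, by Lemma 1. For $z>0$, Lemma 6 of the Appendix gives it with some finite $A$ in general. That lemma allows every $A>Cz^\gamma$ in case (iii), and every $A>\kappa^{\gamma/\nu}Cz^\gamma$ in case (iv).

Require in addition that the projection of $-G$ on the direction of $Y_S$ be at least $z'\sqrt{tW}$, using any fixed direction if $Y_S=0$. The resulting event has rate at most $A+nz'^2/\sigma^2$.

Apply Lemma 3 with $\theta$ larger than this rate and $\eta$ small. Outside its exceptional event,

$$|Y_t|\ge(1-\eta)|Y_S|+z'\sqrt{tW}-\eta y>y.$$

Optimizing over $z$ and $z'$ gives all the lower bounds. The second assertion of (i) follows from $h_{\min}|x|\le|f(x)|\le h_{\max}|x|$. (Q.E.D.)

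If $J$ is quadratic and its Hessian is known and used as $K_t$, then $-f(x_t)$ is the mean of $\xi_1,\dots,\xi_{t-1}$. The exponent is then $ntr_t^2/\sigma^2$ at every scale considered here. Thus (i) and (ii) locate the scale at which adaptation begins to have a cost. The range in (ii) is nonempty when $\varepsilon>1/6$. When $\varepsilon>1/4$, so that the bias is $o(t^{-1/2})$, we have $\gamma<2/5$.

Three further consequences come from the Appendix.

First, the failure of exponential decay does not depend on (A2) or (C2). Taking $S=t$ in Lemma 6(a) gives $\mathrm P(|x_t-x_*|>r)\ge\exp(-Mt^\nu)$ for fixed $r$ and large $t$, under (A1), (B1) and (C1) alone.

Second, suppose that $K_t$ is formed from the symmetric part of $H_t$. The proofs then apply with $\phi(u)=u^2$ in every dimension. Indeed, symmetrization does not increase $\|N_s\|$, only the case $\rho\le0$ occurs in Lemma 4, and the shifts in Lemma 6 become symmetric. Hence, in case (iii) with $n\ge2$ and symmetric $H_1$, symmetrization strictly increases $C$.

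Third, a generous upper truncation does not restore exponential decay. Let $n=1$ and $f(x)=hx$, and truncate $K_s$ at $k_{\max}>2h$. Shift $N_s$ by a large constant for $2\le s\le t$. By Eq. (A.5), $K_s=k_{\max}$ at all these times with probability at least $\exp(-Mt^\nu)$. On this event, $x_t$ is conditionally Gaussian with variance at least $t^{-2h/k_{\max}}/M$. Therefore, for fixed $r$,

$$\mathrm P(|x_t|>r)\ge\exp\big(-Mt^{\max\{\nu,\,2h/k_{\max}\}}\big).$$

## 4. Conclusion

Under Gaussian noise and the conditions (A1), (A2), (C1) and (C2), the probability of a fixed error of the extended ARM procedure has the exponent $\gamma=(2-4\varepsilon)/(3-2\varepsilon)$. Forgetting does not change this exponent. With forgetting and (A3), the constant is given by Eq. (9) and does not depend on $\lambda$. For a quadratic function of one variable it is strictly better than the constant of plain averaging. We have not determined the exact constant for plain averaging, nor its exponent for non-quadratic functions.

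## Appendix

We first give two deterministic inequalities. The first measures the cost of slowing the procedure down. The second measures how far the initial steps can throw it.

**Lemma 4**

(a) Let $K=h(I+D)$ if this matrix is $>kI$, and let $K=kI$ otherwise. For $|e|=1$ and $w>0$,

$$he^\top K^{-1}e+w\|D\|^2\ge g(w).\tag{A.1}$$

For each $u\ge0$ there is a matrix $D_u$, acting only on the first two coordinates, such that $I+D_u\ge\chi I$, $\|D_u\|^2=\phi(u)$ and $((I+D_u)^{-1})_{11}=1/(1+u)$.

(b) If $K\ge kI$, $s\ge2$ and $U=hK^{-1}/s$, then for all vectors $X,\xi$,

$$|X-U(X+\xi)|^2\le v_{s+1}\big(|X|^2/v_s+|\xi|^2\big).\tag{A.2}$$

**Proof**

(a) Since $g\le1$, we may suppose that $he^\top K^{-1}e=1/(1+u)$ with $u>0$. Then $K=h(I+D)$, and it suffices to show $\|D\|^2\ge\phi(u)$. This is immediate for $n=1$.

For $n\ge2$, compress $I+D$ to a plane containing $e$ and $K^{-1}e$. The compression preserves $u$ and does not increase $\|D\|$. In an orthonormal basis beginning with $e$, write it as $\begin{pmatrix}p&q\\-q'&d\end{pmatrix}$, and put $\rho=qq'/d$. Then $d>\chi$ and $1+u=p+\rho$, so

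$$\|D\|^2\ge(u-\rho)^2+2d|\rho|+(1-d)^2.$$

If $\rho\le0$, this is at least $u^2\ge\phi(u)$. If $\rho>0$, it equals both

$$u^2+2\rho(1-u)+(\rho+d-1)^2\quad\text{and}\quad1+2d(u-1)+(u-\rho-d)^2.$$

The first expression settles $u\le1$, and the second settles $u>1$.

If $\phi(u)=u^2$, take $D_u=ue^1(e^1)^\top$. Otherwise take the block with $p=1+\chi$, $d=\chi$ and $q=q'=\sqrt{\chi(u-\chi)}$.

(b) The squared operator norm of $[\sqrt{v_s}(I-U),\,-U]$ is the maximum of $v_s|e-U^\top e|^2+|U^\top e|^2$ over unit vectors $e$. Put $a=e^\top Ue$. As in Eq. (5), $|U^\top e|^2\le a/(\chi s)$ and $0\le a\le1/(\chi s)$. Hence the expression is at most

$$v_s(1-2a)+(v_s+1)a/(\chi s).$$

This is linear in $a$, and its values at the endpoints are the two entries in Eq. (8). (Q.E.D.)

Let $u(w)$ be a minimizer in Eq. (6). It is nonincreasing in $w$. Almost everywhere, $g'=\phi(u)$ and $1/(1+u)=g-wg'$. Therefore

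$$\int_0^\infty\phi(u(w))\,dw=1,\qquad\int_0^{w_1}\frac{dw}{w(1+u(w))}=\log(\Gamma w_1)+o(1)\quad(w_1\to\infty).\tag{A.3}$$

For $n=1$, we have $2wu(1+u)^2=1$. With $u_1=u(w_1)$, the second integral equals $\log(1+1/u_1)+2/(1+u_1)$. Thus $\Gamma=2e^2$. For $n\ge2$, the function $g$ is no larger than for $n=1$, and it is strictly smaller for $w<1/8$. Thus $\Gamma<2e^2$.

Given $z>0$, put $Q=Cz^\gamma$ and $\mu=c^2h^2/(\sigma^2\gamma Q)$. Eq. (9) is equivalent to

$$z^2(\Gamma\mu)^{2/\nu}=\frac{v\sigma^2\gamma Q}{2n}.\tag{A.4}$$

**Lemma 5**

Assume (A1)–(A3), (B1) and (C1), with $\lambda<1$. For all $z,\Lambda>0$,

$$\limsup_{T\to\infty}W^{-1}\log\mathrm P(|Y_S|\ge zW^{1/\gamma})\le-Cz^\gamma.$$

**Proof**

Fix $\eta>0$. By Eq. (7), choose $\delta<\Lambda$ so that

$$\int_\delta^\Lambda g(\mu\tau^\nu)\frac{d\tau}\tau\ge\log\Lambda+\frac{1+\log(\Gamma\mu)}\nu-\eta.$$

Let $\eta'>0$ be small in terms of these quantities. Apply Lemma 2 with $\eta'$ and $\theta=(Q+1)/\eta'$, taking $m$ so large that $v_m=v$. Outside an event of probability $2Se^{-(Q+1)W}$,

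$$J(x_s)\ge J(x_S)-\eta'W+(1-\eta')\sum_{j=s}^{S-1}\frac{q_j}j\qquad(m\le s\le S).$$

Suppose that these inequalities hold, that $|Y_S|\ge zW^{1/\gamma}$, and that the variable $\mathcal E_2$ of Lemma 1 is at most $Q$.

Then $|f(x_S)|\ge z\sqrt W/\Lambda$. For small $\eta'$, every $x_s$ with $m\le s\le S$ has norm at least a positive multiple of $\sqrt W$. By (A3), uniformly in this range,

$$|f(x_s)|^2\sim2hJ(x_s)\sim h^2|x_s|^2,\qquad F_s\to hI.$$

Since $\sum a_s=\infty$, we also have $\bar H_s\to hI$ uniformly for $\delta T\le s\le S$.

Put $\omega_j=hq_j/|f(x_j)|^2$, so that $0<\omega_j\le1/\chi$. Apply Eq. (A.1) with $w=\mu(j/T)^\nu$ and $D=H_j/h-I=N_j/h+o(1)$. Summation gives

$$\sum_{\delta T\le j<S}\frac{\omega_j}j\ge\log\Lambda+\frac{1+\log(\Gamma\mu)}\nu-\frac{\mathcal E_2}{\gamma Q}-\eta-o(1).$$

Let $\theta_j=2(1-2\eta')\omega_j/j$ for $j\ge\delta T$, and let $\theta_j=0$ otherwise. Define

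$$A_s=J(x_S)-\eta'W+\sum_{j=s}^{S-1}\theta_jJ(x_j).$$

For large $T$ we have $0<A_s\le J(x_s)$. Hence $A_{s+1}=A_s-\theta_sJ(x_s)\le e^{-\theta_s}A_s$, and

$$J(x_m)\ge(J(x_S)-\eta'W)\exp\sum_{j=m}^{S-1}\theta_j.$$

If $\eta'$ was chosen small enough, this gives

$$\frac{h^2|x_m|^2}W\ge z^2(\Gamma\mu)^{2/\nu}\exp\Big(\frac2\nu-\frac{2\mathcal E_2}{\gamma Q}-3\eta\Big).$$

On the other hand, put $\mathcal E_1=n(\sigma^2W)^{-1}\sum_{s<m}|\xi_s|^2$. Iterate Eq. (A.2) over the finitely many steps before $m$, using $f(x)=hx+o(|x|)$. We obtain

$$h^2|x_m|^2/W\le e^\eta v\sigma^2\mathcal E_1/n+o(1).$$

Now Eq. (A.4) and $e^a\ge1+a$ yield

$$\mathcal E_1\ge\frac{\gamma Q}2\Big(1+\frac2\nu-\frac{2\mathcal E_2}{\gamma Q}-5\eta\Big)\ge Q(1-2\eta)-\mathcal E_2.$$

Thus $\mathcal E_1+\mathcal E_2\ge Q(1-2\eta)$. This is trivially true also when $\mathcal E_2>Q$.

The two variables are independent. Each has the tail bound $e^{-(a-o(1))W}$, by the chi-square tail and Lemma 1(c) respectively. A finite covering by quadrants gives the same tail bound for their sum. Letting $\eta\to0$ proves the lemma. (Q.E.D.)

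**Lemma 6**

Assume (A1), (B1) and (C1), and let $z>0$. In each of the following cases there is $\Lambda$ such that Eq. (16) holds for every $\zeta>0$ as $T\to\infty$.

(a) $A$ is a sufficiently large constant.

(b) (A3) holds, $\lambda<1$ and $A>Cz^\gamma$.

(c) $n=1$, $J$ is quadratic, $\lambda=1$ and $A>\kappa^{\gamma/\nu}Cz^\gamma$.

**Proof**

We shift the noise by deterministic, finitely supported sequences $\hat\xi_s$ and $\hat\Psi_s$. The cost of the shift is

$$\mathcal C=\sigma^{-2}\sum_s\big(n|\hat\xi_s|^2+\|\hat\Psi_s\|^2\big).$$

If an event has probability at least $3/4$ after the shift, its original probability is at least

$$\tfrac12\exp(-\mathcal C-3\sqrt{\mathcal C}).\tag{A.5}$$

Indeed, the likelihood ratio after the shift is $\exp(-\mathcal C-V)$ with $V\sim N(0,2\mathcal C)$, and Chebyshev's inequality applies.

In case (a), put $h=h_{\min}$, $\chi=k/h$ and $m=2$. In the other cases, choose $m$ with $v_m=v$. Let $\beta=\nu/3$. Call a continuously differentiable matrix function $D$ on $(0,\infty)$ a *profile* if

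- $I+D(\tau)>\chi I$ for all $\tau$, and $D(\tau)=0$ for $\tau\ge\Lambda$;
- $\|D\|+\tau\|D'\|\le M\tau^{-\beta}$, and $D(\tau)\ge\tau^{-\beta}I/M$ near zero.

Put $\hat N_1=0$ and $\hat N_s=hD(s/T)$ for $s\ge2$, except that the sign is reversed at those $2\le s<m$ for which $v_{s+1}>v_s$. The shift

$$\hat\Psi_s=c_s\{\hat N_s+(\hat N_{s+1}-\hat N_s)/a_s\}$$

replaces $N_s$ by $N_s+\hat N_s$. The first $m$ terms cost $O(T^{2\beta})=o(W)$. By Riemann sums, the total cost of $\hat\Psi$, divided by $W$, tends to

$$\frac{c^2h^2}{\sigma^2}\int_0^\infty\tau^{\nu-1}\|D\|^2d\tau\quad(\lambda<1),\qquad\frac{c^2h^2}{\sigma^2}\int_0^\infty\tau^{\nu-1}\|D+\tau D'\|^2d\tau\quad(\lambda=1).\tag{A.6}$$

Take also $\hat\xi_s=\sqrt W\xi_s^0$ for $s<m$, with fixed vectors $\xi_s^0$, and $\hat\xi_s=0$ afterwards. The following statements concern the shifted procedure and hold with probability 1 as $T\to\infty$.

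Since $\hat N_s=0$ for $s\ge S$, we have $R_S\to0$. The boundedness of $\bar H_s$ and Lemma 1(a) give $\|K_s^{-1}\|\le M(s/T)^\beta$ for $m\le s\le S$, with a deterministic $M$. Hence

$$|x_{s+1}-x_s|\le Ms^{\beta-1}T^{-\beta}(|x_s|+1+|\xi_s|).\tag{A.7}$$

The coefficients tend to zero uniformly and have bounded sum. Also $\sum_{s\le S}(1+|\xi_s|)/s=O(\log T)=o(\sqrt W)$. Therefore

$$|x_m|/M-o(\sqrt W)\le|x_s|\le M|x_m|+o(\sqrt W)\qquad(m\le s\le S).\tag{A.8}$$

In case (a), $x_2=-\sqrt WK_1^{-1}\xi_1^0+O(1)$. Any profile and a sufficiently large $\xi_1^0$ give $|Y_S|\ge zW^{1/\gamma}$ at cost $O(W)$. This proves (a).

Now assume (A3). For $2\le s<m$, we eventually have $K_s=kI$ at the reversed signs, while $K_s^{-1}\to0$ at the others. Hence $hx_m/\sqrt W$ tends to a linear function $X_0$ of $(\xi_s^0)$. By Eq. (8), this linear map has operator norm $\sqrt v$. Choose a maximizing $(\xi_s^0)$ of cost $\gamma QW/2$. By Eq. (A.4),

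$$|X_0|=z(\Gamma\mu)^{1/\nu}.$$

By Eq. (A.8), $|x_s|$ is of exact order $\sqrt W$ for $m\le s\le S$. Thus $f(x_s)=hx_s+o(\sqrt W)$. On each interval $\delta T\le s\le S$, we also have $K_s=h(I+D(s/T))+o(1)$. By Eq. (A.7), the displacement between times $m$ and $\delta T$ is at most $(M\delta^\beta+o(1))\sqrt W$.

Convergence of Euler's method, followed by $\delta\to0$, gives $|Y_S|/W^{1/\gamma}\to\Lambda|X(\Lambda)|$, where

$$\tau X'=-(I+D(\tau))^{-1}X,\qquad X(0)=X_0.\tag{A.9}$$

It remains to choose the profile.

For (b), use coordinates in which $X_0$ is parallel to $e^1$. Take $D=\tau^{-\beta}I$ on $(0,\delta)$. On $[\delta,\Lambda]$, take

$$D(\tau)=O(\tau)D_uO(\tau)^\top,\qquad u=u(\mu\tau^\nu).$$

Here $O(\tau)$ rotates the first two coordinates by an angle $\vartheta$ with $\vartheta(\delta)=0$ and $\tau\vartheta'=-((I+D_u)^{-1})_{21}$. For $n=1$, put $O=1$. The solution of Eq. (A.9) stays parallel to $O(\tau)e^1$, and

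$$\tau(\log|X|)'=-1/(1+u)\qquad(\delta<\tau<\Lambda).$$

By Eq. (A.3), as $\delta\to0$ and $\Lambda\to\infty$,

$$\Lambda|X(\Lambda)|\to|X_0|(\Gamma\mu)^{-1/\nu}=z.$$

At the same time, the first expression in Eq. (A.6) tends to $c^2h^2/(\sigma^2\nu\mu)=\gamma Q/\nu$.

This $D$ becomes a profile after adding a small multiple of $I$ on $[\delta,\Lambda]$ and smoothing on a compact subinterval of $(0,\Lambda]$. The constraint is convex, so smoothing preserves it. Both $X(\Lambda)$ and the cost change arbitrarily little.

The total cost divided by $W$ is therefore arbitrarily close to $\gamma Q(1/2+1/\nu)=Q$. Starting with a slightly larger $z$ and applying Eq. (A.5) proves (b).

For (c), take $D(\tau)=u(\mu\tau^\nu)$, multiplied by a fixed smooth cutoff of $\tau/\Lambda$ which passes from 1 to 0 on $[1/2,1]$. Here

$$2wu(1+u)^2=1,\qquad wu'=-\frac{u(1+u)}{1+3u},$$

so $D$ is a profile. The cutoff changes the cost and $\log|X(\Lambda)|$ by $O(\Lambda^{-\nu})$. We have $\int_0^\infty u^2dw=1$, and integration by parts gives $\int_0^\infty2wuu'\,dw=-1$. Moreover,

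$$\int_0^\infty(wu')^2dw=\int_0^\infty\frac{du}{2(1+u)(1+3u)}=\frac{\log3}4.$$

Thus $\int_0^\infty(u+\nu wu')^2dw=\kappa$, and the second expression in Eq. (A.6) tends to $\kappa c^2h^2/(\sigma^2\nu\mu)$. The calculation of (b) now applies with $c^2$ replaced by $\kappa c^2$ in $C$ and $\mu$. This replaces $C$ by $\kappa^{\gamma/\nu}C$. (Q.E.D.)
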